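# SHARP RATES FOR THE MOREAU–YOSIDA REGULARIZATION OF STATE AND GRADIENT CONSTRAINTS IN ELLIPTIC CONTROL WITH CONTROL BOUNDS AND REGULAR DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex control problems for a linear elliptic Dirichlet problem in dimension $d\ge2$ are studied. The control is subject to bilateral bounds, and a pointwise bound on the state or on its gradient is relaxed by a Moreau–Yosida penalty with parameter $\gamma$. The assumptions are smooth domains and coefficients, $C^{1,1}$ bounds, a Lipschitz desired control, an integrability condition on the derivative of the cost, and a range space constraint qualification. For gradient constraints the controls are shown to converge in $L^2$ at the rate $\gamma^{-1/(d+3)}$, whereas earlier estimates give only orders below $1/(2d+2)$. For constraints on the state itself the endpoint rate $\gamma^{-1/(d+2)}$ is obtained. Examples prove that both rates are optimal in this class, for every $d\geq 2$.

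**Key words.** control constraints, convergence rate, gradient constraints, Moreau–Yosida regularization, PDE-constrained optimization, pointwise state constraints

**AMS subject classifications.** 49K20, 49M37, 49N60, 65K10

## 1. Introduction

Lagrange multipliers for pointwise state constraints in elliptic optimal control are, in general, only measures. This goes back to [1] for zero-order constraints $|y|\le\psi$ and to [2] for first-order constraints $|\nabla y|\le\psi$. Algorithms in function space therefore often replace the constraint by a quadratic penalty with a large parameter $\gamma$; see [8, 5]. Hintermüller and Kunisch [6] analyzed this Moreau–Yosida regularization for constraints of either order, combined with bounds on the control. Under a range space constraint qualification, [6, Theorem 2.1] yields multipliers for the original problem and strong convergence of the regularized solutions $(y_\gamma,u_\gamma)$ to the solution $(y^*,u^*)$. It gives no rate.

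A priori estimates of the regularization error were derived by Hintermüller and Hinze [4]. They were improved by Hintermüller, Schiela, and Wollner [7] and, for gradient constraints, by Wollner [12]. The method of [7, 12] interpolates between an $L^1$ bound for the regularized multiplier and a Hölder bound of order $\beta\le2$ for the constrained quantity. It gives $O(\gamma^{-\beta/(\beta+d)})$ for the optimal value and the square root of this for the control. Bounded controls provide any $\beta<2$ for the state and any $\beta<1$ for its gradient. The resulting orders for the control are those below $1/(d+2)$ and below $1/(2d+2)$, respectively. To our knowledge these are the best available estimates when no assumption is made on the active sets or the multipliers.

Here we determine the exact worst-case rate for regular data, as specified in (H1)–(H4) below. If $k\in\{0,1\}$ is the order of the constraint, then
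$$\|u_\gamma-u^*\|_{L^2}\le C\gamma^{-1/(d+2+k)},$$
and for every $d\ge 2$ there is a problem in this class for which the reverse inequality holds for all large $\gamma$, with another constant. The main case is $k=1$, where the order rises from less than $1/6$ to $1/5$ in two dimensions and from less than $1/8$ to $1/6$ in three. For $k=0$ the upper bound only removes an arbitrarily small loss from the estimate above, and the lower bound shows that nothing more can be gained. Our data are more regular than those in [6]. Some restriction of this kind is needed: for $k=1$ the accompanying estimate for the optimal value fails if $\psi\in C^{1,1}$ is weakened to $\psi\in C^{1,\vartheta}$ with $\vartheta<1$.

The proof for $k=1$ rests on an energy estimate for derivatives tangential to the boundary, in the tradition of Nirenberg [11]. The difficulty is a commutator that pairs third derivatives of the state with the adjoint state, which need not remain bounded in $L^2$. We choose the tangential operator so that the leading coefficients of this commutator vanish on the boundary, and we control what remains by the complementarity relations for the control bounds. An anisotropic form of Nash's inequality [10] then gives the rate.

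Section 2 states the hypotheses and reduces the error estimate to a bound on the constraint violation. Section 3 proves this bound and the main result, Theorem 3.1. Lower bounds are given in section 4. The appendix contains the construction of the tangential operator and the Nash-type inequality.

## 2. Moreau–Yosida regularization and the value function

We consider
$$
\text{(P)}\qquad \text{minimize } J_1(y)+\frac\alpha2\|u-u_d\|^2_{L^2(\tilde\Omega)}\quad\text{subject to } Ay=u,\quad u\in C_u,\quad y\in C_y,
$$
where $\alpha>0$, $W=W^{2,r}(\Omega)\cap W_0^{1,r}(\Omega)$ with $d<r<\infty$, and
$$C_u=\{u\in L^2(\tilde\Omega):\underline\varphi\le u\le\bar\varphi\},\qquad C_y=\{y\in W:|Gy|\le\psi\}.$$
The operator $G$ is either the identity ($k=0$) or the gradient ($k=1$). Functions on $\tilde\Omega$ or $\Omega$ are extended by zero unless stated otherwise, and $\|\cdot\|_t$ denotes the $L^t$ norm. The following hypotheses are in force throughout sections 2 and 3.

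**(H1)** $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded $C^\infty$ domain. Either $\tilde\Omega=\Omega$, or $\tilde\Omega$ is a $C^\infty$ domain with closure in $\Omega$. The operator $Ay=-\sum_{i,j}\partial_j(a_{ij}\partial_iy)+a_0y$ is uniformly elliptic, with $a_{ij}=a_{ji}$ and $a_0\ge0$ in $C^\infty(\bar\Omega)$.

**(H2)** $\psi\in C^{1,1}(\bar\Omega)$ and $\min\psi>0$. On the closure of $\tilde\Omega$, the bounds $\underline\varphi\le\bar\varphi$ are of class $C^{1,1}$ and $u_d$ is Lipschitz continuous.

**(H3)** $J_1\in C^1(W,\mathbb R)$ is convex, and $J_1'(y)v=\int_\Omega j(y)v$. For some finite $s\ge2$ with $s>d/2$, the map $j:W\to L^s(\Omega)$ is bounded on bounded sets.

**(H4)** For some bounded set $M\subset C_y\times C_u$, the set $\{Ay-u:(y,u)\in M\}$ is a neighborhood of $0$ in $L^r(\Omega)$.

Condition (H4) is the constraint qualification of [6]. Hypothesis (H3) covers $J_1(y)=\frac12\|y-y_d\|_2^2$ with $y_d\in L^s(\Omega)$, and thus $y_d\in L^2(\Omega)$ if $d\le3$.

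We write $a(\cdot,\cdot)$ for the bilinear form of $A$ and use two facts from elliptic theory. First, the Dirichlet solution operator $A^{-1}$ is bounded from $W^{i,t}(\Omega)$ to $W^{i+2,t}(\Omega)$ for $i=0,1$ and $1<t<\infty$ [3, Chapter 9]. Second, its Green's function $K$ is smooth on $\bar\Omega\times\bar\Omega$ off the diagonal, vanishes if one argument lies on $\partial\Omega$, and satisfies [9]
$$
|K(x,z)|\le C|x-z|^{1-d},\qquad |D_x^iD_z^lK(x,z)|\le C|x-z|^{2-d-i-l}\quad(1\le i+l\le3). \tag{2.1}
$$

For $\gamma\ge1$ the regularized problem is
$$
(\mathrm P_\gamma)\qquad \text{minimize } J_1(y)+\frac\alpha2\|u-u_d\|_2^2+\frac\gamma2\|(|Gy|-\psi)^+\|_2^2\quad\text{subject to } Ay=u,\quad u\in C_u .
$$
By (H4) there is a feasible point for (P). The direct method and strict convexity give unique solutions $(y^*,u^*)$ of (P) and $(y_\gamma,u_\gamma)$ of $(\mathrm P_\gamma)$. We denote the optimal values by $V^*$ and $V(\gamma)$ and put
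$$w_\gamma=(|Gy_\gamma|-\psi)^+,\qquad \lambda_\gamma=\gamma w_\gamma n_\gamma,\qquad n_\gamma=\frac{Gy_\gamma}{\max(\psi,|Gy_\gamma|)} .$$
The adjoint state $p_\gamma\in H_0^1(\Omega)$ is defined by
$$
a(p_\gamma,v)+\int\lambda_\gamma\cdot Gv=-\int j(y_\gamma)v\qquad\text{for all }v\in H_0^1(\Omega). \tag{2.2}
$$
Since $\lambda_\gamma\in W^{1,t}(\Omega)$ for all finite $t$, we have $p_\gamma\in W^{2,s}(\Omega)\subset C(\bar\Omega)$. Taking $v=A^{-1}f$ with $f\in L^\infty(\Omega)$ gives
$$
p_\gamma(z)=-\int_\Omega\big(\lambda_\gamma(x)\cdot G_xK(x,z)+j(y_\gamma)(x)K(x,z)\big)\,dx\quad\text{a.e.} \tag{2.3}
$$
By convexity, optimality in $(\mathrm P_\gamma)$ is equivalent to
$$
u_\gamma=\operatorname{proj}_{[\underline\varphi,\bar\varphi]}(u_d+p_\gamma/\alpha). \tag{2.4}
$$
Introduce the nonnegative multipliers and slacks
$$\bar\mu_\gamma=(p_\gamma+\alpha(u_d-\bar\varphi))^+,\quad \underline\mu_\gamma=(-p_\gamma-\alpha(u_d-\underline\varphi))^+,\quad \bar f_\gamma=\bar\varphi-u_\gamma,\quad \underline f_\gamma=u_\gamma-\underline\varphi .$$
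Then
$$
p_\gamma=\alpha(u_\gamma-u_d)+\bar\mu_\gamma-\underline\mu_\gamma,\qquad \bar\mu_\gamma\bar f_\gamma=\underline\mu_\gamma\underline f_\gamma=0 . \tag{2.5}
$$
Owing to the extension by zero, (2.5) also holds outside $\tilde\Omega$. In what follows, constants may depend on the data but never on $\gamma$.

**LEMMA 2.1.** *The family $\{y_\gamma\}_{\gamma\geq1}$ is bounded in $W^{2,t}(\Omega)$ for each finite $t$, and*
$$\|u_\gamma\|_\infty+\|y_\gamma\|_{C^1(\bar\Omega)}+\|w_\gamma\|_\infty+\|j(y_\gamma)\|_s+\gamma\|w_\gamma\|_1\le C .$$

*Proof.* All bounds but the last follow from $u_\gamma\in C_u$ and (H1)–(H3). The last one is contained in [6, Lemma 2.1], and we include a short proof.

Let $(y_0,u_0)$ be feasible for (P). By (H4), for a small $\tau>0$ there is $(y_1,u_1)\in C_y\times C_u$ with $Ay_1-u_1=\tau u_0$. The pair $\hat y=y_1/(1+\tau)$, $\hat u=(u_1+\tau u_0)/(1+\tau)$ satisfies $A\hat y=\hat u\in C_u$ and $|G\hat y|\le\psi/(1+\tau)$. Optimality of $u_\gamma$ yields
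$$0\le\int j(y_\gamma)(\hat y-y_\gamma)+\alpha\int(u_\gamma-u_d)(\hat u-u_\gamma)+\int\lambda_\gamma\cdot G(\hat y-y_\gamma)\le C-\frac{\tau\min\psi}{1+\tau}\,\gamma\|w_\gamma\|_1 .\qquad\square$$

The next lemma is a form of the value function argument in [5, 7].

**LEMMA 2.2.** *If $\kappa>0$ and $\gamma\|w_\gamma\|_2^2\le C\gamma^{-2\kappa}$ for all $\gamma\ge1$, then*
$$\frac\alpha2\|u_\gamma-u^*\|_2^2\le V^*-V(\gamma)\le C\gamma^{-2\kappa}.$$

*Proof.* The reduced objective of $(\mathrm P_\gamma)$ is strongly convex with modulus $\alpha$ and equals $V^*$ at $u^*$. This gives the first inequality.

Every weak accumulation point of $(y_\gamma,u_\gamma)$ in $W\times L^2$ as $\gamma\to\infty$ is feasible for (P) by Lemma 2.1. Weak lower semicontinuity therefore implies $V(\gamma)\to V^*$. Inserting $(y_\gamma,u_\gamma)$ into the problem with parameter $R\gamma$ shows that
$$
V(R\gamma)-V(\gamma)\le\frac{R-1}2\,\gamma\|w_\gamma\|_2^2\qquad(R>1). \tag{2.6}
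$$
Take $R=2$ and sum over the parameters $2^i\gamma$, $i\ge0$. $\square$

## 3. Rate of convergence

In sections 3.1 and 3.2 we take $G=\nabla$ and omit the index $\gamma$. Let
$$\Sigma=\partial\Omega\cup\partial\tilde\Omega,\qquad\Omega_0=\Omega\setminus\Sigma .$$
Fix a defining function $\rho\in C^\infty(\bar\Omega)$ of $\Sigma$, so that $|\rho|$ is comparable to $\operatorname{dist}(\cdot,\Sigma)$. It changes sign across $\partial\tilde\Omega$ if $\tilde\Omega\ne\Omega$. We also fix
$$q=16d,\qquad q'=\frac q{q-1},\qquad \sigma=1-\frac dq=\frac{15}{16}.$$

### 3.1. A weighted estimate for the third derivatives of the state

For $h\in\mathbb R^d$ with $|h|\le\operatorname{diam}\Omega$ put
$$\delta_hv=v(\cdot+h)-v,\qquad \Lambda v=\delta_{-h}\delta_hv=2v-v(\cdot+h)-v(\cdot-h).$$
We abbreviate $\delta=\delta_h$ and note that $\int g\,\Lambda v=\int\delta g\,\delta v$ on $\mathbb R^d$. Constants do not depend on $h$.

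**LEMMA 3.1.** *We have $\|p\|_{q'}+\|\bar\mu\|_{q'}+\|\underline\mu\|_{q'}\le C$. For every bounded Lipschitz function $c$ on $\mathbb R^d$,*
$$\|\delta(cp)\|_{q'}\le C\|c\|_{C^{0,1}}|h|^\sigma .$$

*Proof.* For $x\in\Omega$ let $F$ be the zero extension of $K(x,\cdot)$ or of $\nabla_xK(x,\cdot)$. It is locally Lipschitz on $\mathbb R^d\setminus\{x\}$, and (2.1) gives $|F(z)|\le C|z-x|^{1-d}$ and $|\nabla F(z)|\le C|z-x|^{-d}$. As $q>d$, it follows that $\|F\|_{q'}\le C$ and
$$\|\delta F\|_{q'}^{q'}\le C\int_{|z|<3|h|}|z|^{(1-d)q'}dz+C|h|^{q'}\int_{|z|>2|h|}|z|^{-dq'}dz\le C|h|^{\sigma q'} .$$
Minkowski's inequality in (2.3) and Lemma 2.1 yield $\|p\|_{q'}\le C$ and $\|\delta p\|_{q'}\le C|h|^\sigma$. The remaining claims follow from $\bar\mu+\underline\mu\le|p|+C$ and $\delta(cp)=c(\cdot+h)\,\delta p+p\,\delta c$. $\square$

Let $\eta\in C^{3,1}(\mathbb R^d)$ be the zero extension of $\rho^4$.

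**LEMMA 3.2.** *We have $\int\delta(\eta p)\,\delta(\eta u)\le C|h|^{1+\sigma}$.*

*Proof.* The functions $Y=\eta y$ and $y\nabla\eta$ are bounded in $W^{2,q}(\mathbb R^d)$, hence in $C^{1,\sigma}(\mathbb R^d)$. We test (2.2) with $v=\eta\Lambda Y\in H^2(\Omega)\cap H_0^1(\Omega)$. Uniformly in $\Omega$,
$$v=O(|h|^{1+\sigma}),\qquad\nabla v=\eta\Lambda(\eta\nabla y)+O(|h|^{1+\sigma}).$$
We have $|\nabla y|\le\psi+w$, $|\lambda|=\gamma w$, and $\lambda\cdot\nabla y=\gamma w(\psi+w)$. Therefore $\lambda\cdot\Lambda(\eta\nabla y)\ge\gamma w\,\Lambda(\eta(\psi+w))$. Since $\eta\psi\in C^{1,1}(\mathbb R^d)$, Lemma 2.1 gives
$$\int\eta\lambda\cdot\Lambda(\eta\nabla y)\ge\gamma\|\delta(\eta w)\|_2^2+\gamma\int\eta w\,\Lambda(\eta\psi)\ge-C|h|^2 .$$
Thus (2.2) implies
$$
\int p\,Av\le C|h|^{1+\sigma}. \tag{3.1}
$$

To evaluate the left-hand side, write
$$A(\eta\,\cdot)=-\eta\sum_{i,j} a_{ij}\partial_{ij}+\sum_{|\nu|\le1}c_\nu\partial^\nu\quad\text{in }\Omega,$$
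and extend $a_{ij}$ and $c_\nu$ to functions in $C_c^\infty(\mathbb R^d)$. By Lemma 3.1, each lower order term contributes
$$\int\delta(c_\nu p)\,\delta\partial^\nu Y=O(|h|^{\sigma}|h|).$$
For the leading terms let $b=a_{ij}$, $\tilde p=\eta p$, and $g=\partial_{ij}Y$. The discrete product rule gives
$$\int\big(\delta(b\tilde p)\,\delta g-\delta\tilde p\,\delta(bg)\big)=\int g\,\delta_{-h}(\tilde p\,\delta b)-\int g\,\delta b\,\delta\tilde p=O(|h|^{1+\sigma}),$$
where we used $\|\delta b\|_{C^{0,1}}\le C|h|$ and Lemma 3.1. Finally, $-\sum a_{ij}\partial_{ij}Y=\eta u+Z$. Here $Z$ is a combination of $y$ and $\nabla y$ whose coefficients are Lipschitz on $\mathbb R^d$ and vanish outside $\Omega$. Hence $\|\delta Z\|_q\le C|h|$, and
$$\int p\,Av=\int\delta(\eta p)\,\delta(\eta u)+O(|h|^{1+\sigma}).$$
Now apply (3.1). $\square$

By complementarity, this one-sided estimate limits the slack near points where a control multiplier is large. Set
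$$N_h(x)=\bar\mu(x)\bar f(x+h)+\underline\mu(x)\underline f(x+h)\ge0,\qquad\Omega_h=\{x\in\Omega:\operatorname{dist}(x,\Sigma)>2|h|\}.$$

**LEMMA 3.3.** *We have $\int_{\Omega_h}|\rho|N_h\le C|h|^{17/16}$.*

*Proof.* From (2.5) and $u=\bar\varphi-\bar f=\underline\varphi+\underline f$ we obtain
$$
\begin{aligned}
\delta(\eta p)\,\delta(\eta u)={}&\alpha\,\delta(\eta u-\eta u_d)\,\delta(\eta u)+\delta(\eta\bar\mu)\,\delta(\eta\bar\varphi)-\delta(\eta\underline\mu)\,\delta(\eta\underline\varphi)\\
&-\delta(\eta\bar\mu)\,\delta(\eta\bar f)-\delta(\eta\underline\mu)\,\delta(\eta\underline f).
\end{aligned}
$$
All terms are supported in a fixed bounded set, and $\eta u_d$, $\eta\bar\varphi$, $\eta\underline\varphi$ are Lipschitz on $\mathbb R^d$. The first term is at least $-\frac\alpha4|\delta(\eta u_d)|^2\ge-C|h|^2$. The definition of the multipliers shows that $|\delta(\eta\bar\mu)|$ and $|\delta(\eta\underline\mu)|$ are at most $|\delta(\eta p)|+C|h|$. By Lemma 3.1, the second and third terms therefore have integrals $O(|h|^{1+\sigma})$. On expanding the last two terms, the products taken at a single point vanish by (2.5). Their sum is thus at least $\eta(x)\eta(x+h)N_h(x)$.

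On $\Omega_h$ the weights $\eta(x)$ and $\eta(x+h)$ are comparable. Lemma 3.2 now gives
$$\int_{\Omega_h}\rho^8N_h\le C|h|^{1+\sigma}.$$
Again by (2.5), $N_h=-\bar f(\cdot+h)\,\delta\bar\mu-\underline f(\cdot+h)\,\delta\underline\mu$. Hence $N_h\le C(|\delta p|+|h|)$ on $\Omega_h$, and $\int_{\Omega_h}N_h\le C|h|^\sigma$. Hölder's inequality yields
$$\int_{\Omega_h}|\rho|N_h\le\Big(\int_{\Omega_h}\rho^8N_h\Big)^{1/8}\Big(\int_{\Omega_h}N_h\Big)^{7/8}\le C|h|^{\sigma+1/8}.\qquad\square$$

What matters below is that the exponent in Lemma 3.3 exceeds one. The functions $u$, $\bar\mu$, $\underline\mu$ belong to $H^1(\Omega_0)$, and their derivatives are taken on $\Omega_0$.

**PROPOSITION 3.1.** *We have $y\in H^3_{\rm loc}(\Omega_0)$ and*
$$\int_{\Omega_0}|p|\,|\rho|\,|D^3y|\le C(1+\|\rho\nabla u\|_2).$$

*Proof.* Let $g\in W^{1,t}(\Omega_0)$, $1<t<\infty$, and $z=A^{-1}g$. Then $\rho g\in W^{1,t}(\Omega)$ and $A(\rho z)=\rho g+[A,\rho]z$, where the commutator has order one. Elliptic regularity gives $\rho z\in W^{3,t}(\Omega)$ and
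$$\|\rho D^3z\|_t\le C(\|\rho\nabla g\|_t+\|g\|_t).$$
In particular,
$$
\|\rho D^3y\|_2\le C(1+\|\rho\nabla u\|_2),\qquad\|\rho D^3A^{-1}\bar\varphi\|_q+\|\rho D^3A^{-1}\underline\varphi\|_q\le C. \tag{3.2}
$$
Since $|p|\le C+\bar\mu+\underline\mu$, it remains to bound $\int(\bar\mu+\underline\mu)|\rho||D^3y|$.

The set $\{x\in\Omega_0:\bar\mu(x)>0\}$ is open, and $\bar f$ vanishes on it. There we may differentiate the Green representation of $A^{-1}\bar f$ three times under the integral. From $y=A^{-1}\bar\varphi-A^{-1}\bar f$ and (2.1) we get, almost everywhere on this set,
$$|D^3y(x)|\le|D^3A^{-1}\bar\varphi(x)|+\frac C{|\rho(x)|}+C\int_{2|h|<\operatorname{dist}(x,\Sigma)}\frac{\bar f(x+h)}{|h|^{d+1}}\,dh .$$
The middle term accounts for the remaining values of $h$, because $\bar f\le C$. The same estimate with $\underline\varphi$ and $\underline f$ holds where $\underline\mu>0$.

Multiply these estimates by $\bar\mu|\rho|$ and $\underline\mu|\rho|$, respectively, and integrate. Lemma 3.1, (3.2), Tonelli's theorem, and Lemma 3.3 give
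$$\int(\bar\mu+\underline\mu)|\rho||D^3y|\le C+C\int_{|h|<\operatorname{diam}\Omega}|h|^{-d-1}\int_{\Omega_h}|\rho|N_h\,dx\,dh\le C.\qquad\square$$

### 3.2. Uniform boundedness of tangential derivatives

Let $X_1,\dots,X_N$ be the vector fields of Proposition A.1, regarded as differential operators. Put
$$X_m^*=-X_m-\operatorname{div}X_m,\qquad L=\sum_mX_m^*X_m .$$
Since the fields are tangent to $\Sigma$,
$$
\int(X_mg)\,v=\int g\,X_m^*v\qquad\text{for all }g,v\in H^1(\Omega_0). \tag{3.3}
$$

At each point of $\bar\Omega$ the span of the fields contains a hyperplane. A symmetric matrix $S$ that annihilates a hyperplane has the form $c\,\nu\nu^\top$. By ellipticity it vanishes if, in addition, $\sum a_{ij}S_{ij}=0$. Compactness of $\bar\Omega$ thus gives $|S|\le C(\sum_m|SX_m|+|\sum a_{ij}S_{ij}|)$ for all symmetric $S$. With the state equation and Lemma 2.1 we obtain
$$
|D^2y|\le C\Big(1+\sum_m|X_m\nabla y|\Big)\quad\text{a.e. in }\Omega. \tag{3.4}
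$$

**PROPOSITION 3.2.** *Uniformly in $\gamma\ge1$,*
$$\mathcal E:=\sum_m\big(\|X_mu\|_2^2+\gamma\|X_mw\|_2^2\big)+\gamma\int w|D^2y|^2\le C .$$

*Proof.* For each $\gamma$ the quantity $\mathcal E$ is finite. We first justify testing (2.2) with $Ly$. By (3.3), the distribution $X_mu$ on $\Omega$ belongs to $L^2(\Omega)$. Tangency gives $X_my\in H_0^1(\Omega)$, and $AX_my=X_mu+[A,X_m]y\in L^2(\Omega)$. Hence $X_my\in H^2(\Omega)$ and, again by tangency, $Ly\in H_0^1(\Omega)$. The identity
$$[A,X_m^*X_m]=[A,X_m^*]X_m+[A,X_m]X_m^*+[X_m^*,[A,X_m]]$$
shows that $[A,L]y\in L^2(\Omega)$, because the commutators on the right have order at most two.

We pair $ALy=Lu+[A,L]y\in H^{-1}(\Omega)$ with $p$, and $\nabla Ly=L\nabla y+[\nabla,L]y$ with $\lambda$. Then (2.2) and (3.3) yield
$$
\sum_m\int\big(X_mp\,X_mu+X_m\lambda\cdot X_m\nabla y\big)=-\int p\,[A,L]y-\int\lambda\cdot[\nabla,L]y-\int j(y)Ly. \tag{3.5}
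$$

Consider the first term on the left. The gradient of a Sobolev function vanishes a.e. on its zero set. Thus (2.5) implies $X_m\bar\mu\,X_m\bar f=X_m\underline\mu\,X_m\underline f=0$ a.e. By (3.3), (H2), and Lemma 3.1,
$$
\begin{aligned}
\int X_mp\,X_mu&=\alpha\int X_m(u-u_d)\,X_mu+\int\big(\bar\mu\,X_m^*X_m\bar\varphi-\underline\mu\,X_m^*X_m\underline\varphi\big)\\
&\ge\frac\alpha2\|X_mu\|_2^2-C .
\end{aligned}
$$

For the second term, note that $X_m\lambda$ and $X_mw$ vanish a.e. on $\{w=0\}$. On $\{w>0\}$ we have $\nabla y=(\psi+w)n$, $|n|=1$, and $n\cdot X_mn=0$. Therefore
$$X_m\lambda\cdot X_m\nabla y=\gamma|X_mw|^2+\gamma X_mw\,X_m\psi+\gamma w|\nabla y||X_mn|^2 .$$
The middle term has integral $\gamma\int w\,X_m^*X_m\psi\ge-C$. Since $w$ and $\nabla y$ are uniformly bounded, (3.4) gives
$$w|D^2y|^2\le Cw+C\sum_m\big(|X_mw|^2+w|\nabla y||X_mn|^2\big).$$
Altogether, the left-hand side of (3.5) is at least $c\,\mathcal E-C$ for some $c>0$.

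On the right-hand side, Proposition A.1(iii) gives
$$|[A,L]y|\le C(|\rho||D^3y|+|D^2y|+1)\quad\text{a.e.},$$
while $|[\nabla,L]y|\le C(|D^2y|+1)$. The fields $\rho\partial_i$ are among the $X_m$, so $\|\rho\nabla u\|_2^2\le\mathcal E$. Moreover,
$$\gamma\int w|D^2y|\le(\gamma\|w\|_1)^{1/2}\mathcal E^{1/2}.$$
By Proposition 3.1 and Lemmas 2.1 and 3.1, the right-hand side of (3.5) is at most $C(1+\mathcal E^{1/2})$. Hence $\mathcal E\le C$. $\square$

### 3.3. The error estimate

We return to both types of constraints.

**THEOREM 3.1.** *Let (H1)–(H4) hold, and set*
$$\kappa=\frac1{d+2}\quad\text{if }G=\mathrm{id},\qquad\kappa=\frac1{d+3}\quad\text{if }G=\nabla .$$
*Then, for all $\gamma\ge1$,*
$$
\|u_\gamma-u^*\|_2\le C\gamma^{-\kappa},\qquad 0\le V^*-V(\gamma)\le C\gamma^{-2\kappa},\qquad\|w_\gamma\|_2\le C\gamma^{-1/2-\kappa}, \tag{3.6}
$$
*and $\|y_\gamma-y^*\|_W+\|u_\gamma-u^*\|_r\le C\gamma^{-2\kappa/r}$. If $G=\nabla$ and $|\nabla y^*|<\psi$ on $\partial\Omega\cup\partial\tilde\Omega$, these estimates hold with $\kappa=1/(d+2)$.*

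*Proof.* Let $G=\nabla$. Since $|\nabla w_\gamma|\le|D^2y_\gamma|+C$, Lemma 2.1 and Proposition 3.2 show that Proposition A.2 applies to $w_\gamma$ with $\ell=1$.

Let $G=\mathrm{id}$. Then $w_\gamma=w_++w_-$ with $w_\pm=(\pm y_\gamma-\psi)^+\in H_0^1(\Omega)$, and
$$a(w_\pm,w_\pm)=\int(\pm u_\gamma-A\psi)\,w_\pm\le C/\gamma .$$
Thus Proposition A.2 applies with $\ell=0$.

In both cases $\gamma\|w_\gamma\|_2^2\le C\gamma^{-2\kappa}$, and Lemma 2.2 gives (3.6). The estimate in $W\times L^r$ follows by interpolating $u_\gamma-u^*$ between $L^2$ and $L^\infty$. In particular, $Gy_\gamma\to Gy^*$ uniformly.

Under the last assumption of the theorem, $w_\gamma$ therefore vanishes in a fixed neighborhood of $\Sigma$ for large $\gamma$. Proposition 3.2 then gives $\gamma\|\nabla w_\gamma\|_2^2\le C$, and we may take $\ell=0$. Bounded values of $\gamma$ are covered by enlarging $C$. $\square$

*Remark 3.1.* The theorem requires neither strict complementarity nor uniqueness of multipliers, and the active sets of the control and state constraints may overlap. It does not cover polyhedral domains or problems without control bounds. We do not claim that its last assertion is optimal.

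## 4. Sharpness

The following example has a Dirac measure as multiplier. For the gradient constraint it is located on the boundary.

*Example.* Let $B_R$ be the open ball of radius $R$ about the origin. Take
$$\tilde\Omega=\Omega=B_1,\qquad A=-\Delta,\qquad J_1=0,\qquad\alpha=1 .$$
Write $x=(x',x_d)$. We define a point $x_0$, a direction $n_0$, and coordinates $\xi$ near $x_0$ with values in a set $H$ as follows:
$$
\begin{array}{lllll}
k=0:& x_0=-\tfrac34e_d,& n_0=1,&\xi=x-x_0,& H=\mathbb R^d,\\[2pt]
k=1:& x_0=-e_d,& n_0=e_d,&\xi=\big(x',\,x_d+\sqrt{1-|x'|^2}\big),& H=\{\xi_d\ge0\}.
\end{array}
$$
Both coordinate changes have Jacobian one. The function $P(z)=n_0\cdot G_xK(x_0,z)$ is the Green's function or the Poisson kernel with pole $x_0$. It is positive in $\Omega$ and even in $z_1$.

Choose $0\le u_d\in C_c^\infty(B_{1/2})$ with $u_d>P$ on $\bar B_{1/4}$, and put
$$\underline\varphi=0,\qquad\bar\varphi=1+\max u_d,\qquad u^*=(u_d-P)^+,\qquad y^*=A^{-1}u^* .$$
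Then $y^*$ is smooth near $x_0$, and $Gy^*(x_0)$ is a positive multiple of $n_0$. On $H$ define
$$Q(\xi)=|\xi'|^2+\min(\xi_1,0)^2+|\xi_d|^{2-k}.$$
Let $U=\{x\in\bar\Omega:|x-x_0|\le r_0\}$, with $r_0$ so small that $U$ has positive distance from $B_{1/2}$ and $Gy^*\ne0$ on $U$. Joining $|Gy^*|+Q$ to a large constant by a smooth cutoff, we obtain a positive $\psi\in C^{1,1}(\bar\Omega)$ with
$$\psi=|Gy^*|+Q(\xi)\ \text{ on }U,\qquad\psi>|Gy^*|\ \text{ on }\bar\Omega\setminus\{x_0\}.$$
Hypotheses (H1)–(H3) hold. So does (H4), with $M=\{(A^{-1}f,0):\|f\|_r\le\tau\}$ and $\tau>0$ small.

Every feasible pair $(y,u)$ satisfies
$$\int P(u-u^*)=n_0\cdot Gy(x_0)-\psi(x_0)\le0,\qquad\int(u^*-u_d+P)(u-u^*)\ge0 .$$
Hence $\int(u^*-u_d)(u-u^*)\ge0$, and $(y^*,u^*)$ is indeed the solution of (P).

**THEOREM 4.1.** *Let $d\ge2$, $k\in\{0,1\}$, and $\kappa=1/(d+2+k)$. In the above example there is $c>0$ such that, for all sufficiently large $\gamma$,*
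$$\|u_\gamma-u^*\|_2\ge c\gamma^{-\kappa},\qquad V^*-V(\gamma)\ge c\gamma^{-2\kappa},\qquad\|w_\gamma\|_2\ge c\gamma^{-1/2-\kappa}.$$

*Proof. Step 1: the control vanishes outside $B_{1/2}$.* Consider the same data with control domain $B_{1/2}$. This problem satisfies (H1)–(H4) and also has the solution $(y^*,u^*)$. Let $(y_\gamma,u_\gamma)$ denote its regularized solutions, and put $\tau_\gamma=\|u_\gamma-u^*\|_2$. By Theorem 3.1, $\tau_\gamma\to0$ and $Gy_\gamma\to Gy^*$ uniformly. So the support of $w_\gamma$ shrinks to $x_0$, and $n_\gamma\to n_0$ uniformly on it. From (2.1) we also have
$$
\|y_\gamma-y^*\|_{C^2(U)}\le C\tau_\gamma . \tag{4.1}
$$

If $k=0$, then $-\Delta p_\gamma=-\lambda_\gamma\le0$ for large $\gamma$. If $k=1$, then
$$-\Delta p_\gamma=\operatorname{div}\lambda_\gamma=\gamma\,(n_\gamma\cdot\nabla w_\gamma+w_\gamma\operatorname{div}n_\gamma).$$
This vanishes a.e. on $\{w_\gamma=0\}$. On $\{w_\gamma>0\}$ we have $w_\gamma=|\nabla y_\gamma|-|\nabla y^*|-Q$. By (4.1), $w_\gamma\to0$ and $\nabla w_\gamma\to-e_d$ uniformly there, while $\operatorname{div}n_\gamma$ stays bounded. Again $-\Delta p_\gamma\le0$ for large $\gamma$.

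The maximum principle gives $p_\gamma\le0$. Consequently $u_\gamma=(u_d+p_\gamma)^+$ in all of $\Omega$, which is (2.4) for the control domain $\Omega$. For large $\gamma$, the pair $(y_\gamma,u_\gamma)$ is thus the regularized solution of the example itself.

*Step 2: the control error bounds a first moment of $\lambda_\gamma$.* The masses $m_\gamma=\gamma\|w_\gamma\|_1$ are bounded, and (2.3) shows that $p_\gamma+m_\gamma P\to0$ uniformly on $\bar B_{1/2}$. Since $(u_d+p_\gamma)^+\to(u_d-P)^+$ in $L^2$, it follows that $m_\gamma\to1$. Hence $u_\gamma-u^*=p_\gamma+P$ on $B_{1/4}$ for large $\gamma$.

Let $v(x)=\chi(|x|)\,x_1(|x|^{-d}-1)$, where $\chi$ is smooth, vanishes near $0$, and equals $1$ on $[1/4,1]$. Then $v=0$ on $\partial\Omega$, and $\Delta v$ is supported in $\bar B_{1/4}$ and odd in $x_1$. Thus $\int P\Delta v=0$, and (2.2) gives
$$
\int\lambda_\gamma\cdot Gv=\int p_\gamma\Delta v=\int(u_\gamma-u^*)\Delta v=O(\tau_\gamma). \tag{4.2}
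$$
Taylor expansion at $x_0$ yields
$$
Gv=c_0\,\xi_1n_0+O(Q(\xi))\quad\text{on }U, \tag{4.3}
$$
with $c_0=(4/3)^d-1$ for $k=0$ and $c_0=d$ for $k=1$.

*Step 3: rescaling.* Let $\varepsilon=\gamma^{-\kappa}$, and suppose that $\tau_\gamma/\varepsilon\to0$ along a sequence $\gamma\to\infty$. Put
$$\xi=(\varepsilon\zeta',\varepsilon^{1+k}\zeta_d),\qquad\hat w_\gamma(\zeta)=\varepsilon^{-2}w_\gamma(x(\xi)).$$
Then $Q(\xi)=\varepsilon^2Q(\zeta)$ and $\int\hat w_\gamma\,d\zeta=m_\gamma\to1$. The rescaled copies of $U$ exhaust $H$. On them, (4.1) gives
$$\hat w_\gamma=(b_\gamma+R_\gamma-Q)^+,\qquad|R_\gamma(\zeta)|\le C\frac{\tau_\gamma}\varepsilon|\zeta|\le C\frac{\tau_\gamma}\varepsilon(1+Q(\zeta)),$$
where $b_\gamma=\varepsilon^{-2}(|Gy_\gamma(x_0)|-|Gy^*(x_0)|)$.

The numbers $b_\gamma$ are bounded, since otherwise a subsequence of $m_\gamma$ would tend to $0$ or $\infty$. Along a subsequence, $b_\gamma\to b$. The functions $\hat w_\gamma$ then have uniformly bounded supports and converge uniformly to $(b-Q)^+$. This limit has integral one, so $b>0$. By (4.3),
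$$\frac1\varepsilon\int\lambda_\gamma\cdot Gv\ \longrightarrow\ c_0\int_H\zeta_1\,(b-Q(\zeta))^+\,d\zeta .$$
The last integral is positive, because $Q(-\zeta_1,\zeta_2,\dots,\zeta_d)>Q(\zeta)$ for $\zeta_1>0$. This contradicts (4.2) and proves the first lower bound.

The second follows from Lemma 2.2. Together with (3.6), it gives $V(R\gamma)-V(\gamma)\ge\frac c2\gamma^{-2\kappa}$ for a sufficiently large fixed $R$. The third now follows from (2.6), after decreasing $c$. $\square$

The function $\psi$ in Theorem 4.1 is of class $C^{1,1}$ but not $C^2$. The next result shows, for gradient constraints, that the estimate for the optimal value remains sharp for smooth $\psi$ and fails on the Hölder scale below $C^{1,1}$.

**PROPOSITION 4.1.** *In the example with $k=1$, replace $Q$ by $|\xi'|^\beta+\xi_d$, where $1<\beta\le2$. Then $\psi\in C^{1,\beta-1}(\bar\Omega)$, with $\psi\in C^\infty(\bar\Omega)$ if $\beta=2$. For some $c>0$ and all large $\gamma$,*
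$$V^*-V(\gamma)\ge c\,\gamma^{-\beta/(2\beta+d-1)} .$$

*Proof.* The verification of (H4) and of the optimality of $u^*$ is unchanged. For small $t>0$ the control $u^*+t\mathbf 1_{B_{1/4}}$ lies in $C_u$ and has unpenalized cost $V^*-t\int_{B_{1/4}}P+O(t^2)$. Its constraint violation is at most $Ct$ and is supported in $\{\psi-|\nabla y^*|\le Ct\}$. This set has measure $O(t^{1+(d-1)/\beta})$. Hence, with some $c_1>0$,
$$V(\gamma)\le V^*-c_1t+C\gamma\,t^{3+(d-1)/\beta}.$$
Choose $t$ to be a sufficiently small fixed multiple of $\gamma^{-\beta/(2\beta+d-1)}$. $\square$

## Appendix A. Auxiliary results

We assume (H1) and use $\Sigma$ and $\rho$ as in section 3.

**PROPOSITION A.1.** *There are smooth vector fields $X_1,\dots,X_N$ on $\bar\Omega$, tangent to $\Sigma$, with the following properties.*

(i) *They include $\rho\partial_1,\dots,\rho\partial_d$.*

(ii) *Near each point of $\bar\Omega$ there are smooth coordinates $(\xi',\xi_d)$ in which $|\nabla_{\xi'}v|^2\le C\sum_m|X_mv|^2$ for all $v$. At points of $\partial\Omega$, the domain corresponds to $\xi_d>0$.*

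(iii) *For $L=\sum_mX_m^*X_m$, the operator $[A,L]$ has order at most three, and its third-order coefficients vanish on $\Sigma$.*

*Proof.* Equip $\bar\Omega$ with the Riemannian metric $(a_{ij})^{-1}$. Normal geodesics provide coordinates $(z,t)\in\Sigma\times(-t_0,t_0)$ near $\Sigma$, with $t\ge0$ at $\partial\Omega$. Let $(\zeta,\tau)$ be the dual variables. By the Gauss lemma, the principal symbol of $A$ is $\tau^2+g_t(z,\zeta)$, where $g_t$ is a positive definite quadratic form in $\zeta$.

Take local orthonormal frames on $\Sigma$ and multiply them by smooth cutoffs whose squares sum to one. This gives finitely many fields $Y_i$ on $\Sigma$ with $\sum_i\zeta(Y_i)^2=g_0(z,\zeta)$. Extend them independently of $t$, and multiply by a cutoff in $t$ that equals one near $0$. Together with the fields $\rho\partial_i$, they form the family $(X_m)$. Properties (i) and (ii) follow, using the normal coordinates near $\Sigma$ and Cartesian coordinates elsewhere.

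Near $\Sigma$ the principal symbol of $L$ is $g_0(z,\zeta)+\rho^2b$, with $b$ smooth. The commutator $[A,L]$ has order at most three, and its symbol of order three is a constant multiple of the Poisson bracket
$$\{\tau^2+g_t,\ g_0+\rho^2b\}.$$
The differential of $\rho^2b$ vanishes over $\Sigma$. Further, $\{\tau^2,g_0\}=0$ because $g_0$ does not depend on $t$. Finally, $\{g_t,g_0\}$ involves derivatives in $(z,\zeta)$ only, so it vanishes at $t=0$. This proves (iii). $\square$

The next proof uses Nash's Fourier splitting [10]. The case $\ell=0$ is a consequence of his inequality.

**PROPOSITION A.2.** *Let $\ell\in\{0,1\}$, $\gamma\ge1$, and $w\in H^1(\Omega)$ with $0\le w\le C_0$. Suppose that*
$$\|w\|_1+\sum_m\|X_mw\|_2^2+\int_\Omega w^\ell|\nabla w|^2\le\frac{C_0}\gamma ,$$
*where $w^0=1$. Then $\gamma\|w\|_2^2\le C\gamma^{-2/(d+2+\ell)}$, with $C$ independent of $w$ and $\gamma$.*

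*Proof.* Put $\theta=\gamma^{-2/(d+2+\ell)}\le1$ and $v=(w-\theta)^+$. Since $w^2\le2\theta w+v^2$, it suffices to prove $\|v\|_2^2\le C\theta/\gamma$. The assumptions give
$$\|v\|_1+\|v\|_2^2+\sum_m\|X_mv\|_2^2+\theta^\ell\|\nabla v\|_2^2\le C/\gamma .$$
Localize $v$ by a finite smooth partition of unity subordinate to the charts of Proposition A.1(ii). In boundary charts, reflect evenly across $\xi_d=0$. Each resulting function $\tilde v\in H^1(\mathbb R^d)$ satisfies
$$\|\tilde v\|_1+\|\nabla_{\xi'}\tilde v\|_2^2+\theta^\ell\|\partial_{\xi_d}\tilde v\|_2^2\le C/\gamma .$$
Split the Plancherel integral at the ellipsoid $\theta|\omega'|^2+\theta^{1+\ell}\omega_d^2\le1$, whose volume is $C\theta^{-(d+\ell)/2}$. This gives
$$
\begin{aligned}
\|\tilde v\|_2^2&\le C\theta^{-(d+\ell)/2}\|\tilde v\|_1^2+\theta\|\nabla_{\xi'}\tilde v\|_2^2+\theta^{1+\ell}\|\partial_{\xi_d}\tilde v\|_2^2\\
&\le C\theta^{-(d+\ell)/2}\gamma^{-2}+C\theta/\gamma\le C\theta/\gamma .
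\end{aligned}
$$
Summing over the partition completes the proof. $\square$
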